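# Robust auctions under divergence ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract** A seller offers one good to $n$ bidders. She maximizes her worst-case expected revenue over all joint distributions, correlated or not, within a given power divergence of a smooth, regular, i.i.d. reference prior. The divergences covered include relative entropy, reverse relative entropy and the squared Hellinger distance. We find the best mechanism that sells only to a highest bidder, in closed form up to one scalar. For $n\ge2$ we prove that it is optimal among all dominant-strategy, ex post individually rational mechanisms exactly when the radius is at most an explicit threshold (radii at which no revenue can be guaranteed aside). The threshold never binds for the Hellinger distance if the reference density is non-decreasing, or for reverse relative entropy if the hazard rate is non-decreasing. In these cases the problem is solved for every $n$ and every radius. For relative entropy the threshold is finite, and the mechanism is a second-price auction with a random reserve.

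**Keywords** Auctions · Mechanism design · Ambiguity · Hellinger distance · Robust optimization

**Mathematics Subject Classification** 90C47 · 91B03 · 91B26

## 1 Introduction

A seller facing i.i.d. bidders with a regular prior should run a second-price auction with a reserve price [17]. If she has estimated that prior, she can be sure neither of its shape nor of independence. A natural protection is to optimize against every joint distribution within a statistical distance of the estimate. Pınar and Kızılkale [18] studied this problem for one buyer with finitely many types. They named the Hellinger distance as a statistically sound choice, replaced it by the Euclidean distance for tractability, and left auctions to future work. We take up both questions, with continuous valuations.

There are $n\ge1$ risk-neutral bidders with private valuations in $V=[0,\bar v]$, or in $V=[0,\infty)$ if $\bar v=\infty$. The two largest valuations are $v_{(1)}\ge v_{(2)}$, with $v_{(2)}=0$ if $n=1$. We write $\vee$ and $\wedge$ for maximum and minimum.

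Under the reference prior $P$ the valuations are independent with common distribution $F$ and density $f$. Put
$$S=1-F,\qquad \eta=S/f,\qquad \psi(t)=t-\eta(t).$$
Throughout, $F$ is *regular* in the following sense: it has a finite mean, $f$ is positive and continuously differentiable on $(0,\bar v)$, and $\psi'>0$ there.

A *mechanism* consists of Borel allocation probabilities $x_i(v)\ge0$ with $\sum_i x_i\le1$, and expected payments $p_i(v)$. They must satisfy dominant-strategy incentive compatibility and ex post individual rationality:
$$v_ix_i(v)-p_i(v)\ \ge\ \max\{0,\ v_ix_i(u,v_{-i})-p_i(u,v_{-i})\}\qquad\text{for all } i,v,u. \tag{1}$$
By [17], (1) holds if and only if $x_i$ is non-decreasing in $v_i$ and
$$p_i(v)=v_ix_i(v)-\int_0^{v_i}x_i(u,v_{-i})\,du+p_i(0,v_{-i}),\qquad p_i(0,v_{-i})\le0 .$$
Setting $p_i(0,v_{-i})=0$ can only raise revenue, and we always do so. Bidder $i$ then faces a random take-it-or-leave-it price. Its possibly defective law $\nu_i(\cdot\,|\,v_{-i})$ satisfies
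$$x_i(v)=\nu_i([0,v_i]\,|\,v_{-i}),\qquad p_i(v)=\int_{[0,v_i]}y\,\nu_i(dy\,|\,v_{-i}) \tag{2}$$
for almost every $v_i$. The revenue $R=\sum_ip_i$ satisfies $0\le R\le v_{(1)}$. A *highest-bidder mechanism* has $x_i(v)=0$ whenever $v_i<v_{(1)}$.

Ambiguity is measured by a power divergence [12]. Fix $\beta\ge0$ and define $\varphi$ by $\varphi(1)=\varphi'(1)=0$ and $\varphi''(\ell)=\ell^{-1-\beta}$. For a distribution $Q$ on $V^n$ with Lebesgue decomposition $Q=L\cdot P+Q^s$, let
$$D(Q)=\mathbb E_P\,\varphi(L)+Q^s(V^n)/\beta. \tag{3}$$
When $\beta=0$, the last term is $0$ if $Q^s=0$ and $\infty$ otherwise. The main cases are the following.

| $\beta$ | $D(Q)$ |
|---|---|
| $0$ | relative entropy $\mathrm{KL}(Q\Vert P)$ |
| $1/2$ | Hellinger, $2\int(\sqrt{dQ}-\sqrt{dP})^2$ |
| $1$ | reverse relative entropy $\mathrm{KL}(P\Vert Q)$ |
| $2$ | one half of Neyman's $\chi^2$ |

The seller's problem is
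$$\max_M\ G(M),\qquad\text{where}\quad G(M)=\inf_{Q:\,D(Q)\le\varepsilon}\mathbb E_Q R. \tag{4}$$
The point mass $\delta_0$ at the origin has divergence $\bar\varepsilon=\varphi(0)+1/\beta$. This equals $1/(\beta(1-\beta))$ for $0<\beta<1$ and is infinite otherwise. No revenue can be guaranteed if $\varepsilon\ge\bar\varepsilon$, so we assume $0<\varepsilon<\bar\varepsilon$. The Appendix shows that, for $\beta>0$, condition (1) already follows from Bayesian incentive compatibility and participation under every prior in the ball.

### 1.1 Related literature

For one buyer, maxmin mechanisms are known for Prohorov neighborhoods [5], moment conditions [7, 18] and Wasserstein balls (see [9]). We borrow from [7, 9] the idea that the worst case should contain a stretch of unit-elastic demand, over which the seller randomizes her price.

With several bidders and unknown correlation, most results restrict the mechanism. Under moment bounds, Koçyiğit et al. [15] show that the best highest-bidder lottery earns at least half of the unknown optimum. This format, and the factor two for a known prior, go back to Ronen [19]. Che [8], with known means, and He and Li [14], with known marginals, prove that a second-price auction with a random reserve is optimal within restricted classes. Under regularity conditions on known marginals, Zhang [21] removes the restriction for two bidders and keeps it for three or more.

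Unrestricted optimality for every $n$ has been proved for minimax regret with support information [1]. Bachrach et al. [2] prove it for maxmin revenue when the expected highest or second-highest valuation is known. Their worst-case priors are product measures, so Myerson's theorem supplies the upper bound. Our worst-case priors are correlated.

Bose et al. [6] study optimal Bayesian auctions under ambiguity, and Baik and Hwang [3] rank standard formats over sets of priors that include divergence balls. By a standard duality [4], which underlies our Lemma 4, a divergence ball makes the seller act as if she had a concave utility. Sundararajan and Yan [20] find the best deterministic truthful auction for such a seller. In (4) lotteries hedge ambiguity, and several bidders may make expected payments at the same profile, so their bidder-by-bidder decomposition does not apply. Our upper bound uses an integrated form of conditional virtual valuations (see [10]).

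We know of no earlier exact solution of (4) with more than one bidder.

### 1.2 Contributions

We construct auctions $M_\tau$, indexed by one scalar, in which the highest bidder is offered a random price whose law depends on the second bid. For every regular $F$, every $\beta\ge0$ and every $0<\varepsilon<\bar\varepsilon$, one of them is the best highest-bidder mechanism. For $n\ge2$, Theorem 1 shows that it solves (4) if and only if $\varepsilon\le\varepsilon^*$, where $\varepsilon^*$ is explicit. Beyond $\varepsilon^*$ the seller gains strictly from sometimes serving a lower bidder, and we do not determine the optimum there.

Theorem 2 shows that the threshold never binds if $\beta\ge1/2$ and $\psi'\ge1/\beta$. This solves the Hellinger problem for all non-decreasing densities, including the uniform one. It also solves the reverse relative entropy problem for all non-decreasing hazard rates.

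Among these divergences, only relative entropy leads to a second-price auction with a reserve drawn independently of the bids. For $\beta>0$ and $n\ge2$ that format is never optimal (Proposition 2). For a sufficiently large relative entropy penalty it remains optimal when several units are sold (Theorem 3).

## 2 A family of auctions and their worst-case priors

We have $(tS)'=-\psi f$, and $tS(t)$ vanishes at both ends of $V$. Hence $\psi$ has a unique zero $r$, the monopoly price, and $\int_t^{\bar v}\psi f=tS(t)$. Put $\rho=rS(r)=r^2f(r)$ and define
$$h(t)=\begin{cases}t^2f(t)/\rho,&t\le r,\\ 1,&t\ge r,\end{cases}\qquad \sigma(t)=\frac{\psi'(t)}{\eta(t)}+2\Big(\frac1t-\frac1{\eta(t)}\Big)^+ .$$
The function $\sigma$ is positive and continuous. Since $\psi'=2+\eta f'/f$, and $\eta(t)>t$ exactly when $t<r$, we have $\sigma=h'/h$ on $(0,r)$. Thus $h$ increases strictly there, and $h(0+)=0$ because $f$ is integrable. Let
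$$J(t)=\int_{t\wedge r}^r\frac{h(u)^\beta\sigma(u)}{u}\,du,\qquad N(t)=h(t)^\beta+\beta tJ(t),$$
so that $N'=\beta J$. The critical parameter, which does not depend on $n$, is
$$\tau^*=\sup_{0<t<\bar v}\Big\{\frac1{\sigma(t)+J(t)/N(t)}-\beta t\Big\}\in[0,\infty]. \tag{5}$$

Let $\tau>0$. If $\beta>0$ and $n\ge2$ we also allow $\tau=0$. The ratio $h^\beta/J$ increases continuously from $0$ to $\infty$ on $(0,r)$; for $\beta=0$, use $J\ge-r^{-1}\ln h$. Define $a=a(\tau)$ by $h(a)^\beta=\tau J(a)$, with $a(0)=0$. Then $a$ is continuous in $\tau$. Put
$$K(s)=\frac{\tau+\beta(s\vee a)}{N(s\vee a)} .$$

**The auction $M_\tau$.** Ties are broken by index. If the second-highest bid is $s$, the highest bidder is offered a random price with distribution function
$$x(t,s)=\begin{cases}0,&t<s\vee a,\\ 1-K(s)J(t),&t\ge s\vee a.\end{cases} \tag{6}$$
If $\tau=s=0$ the price is zero. This is a $P$-null event, which we omit from the formulas below.

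For $s\ge a$ we have
$$x(s,s)=\frac{h(s)^\beta-\tau J(s)}{N(s)}\ge0, \tag{7}$$
with equality at $s=a$. So (6) is indeed a distribution function, supported on $[s\vee a,\,s\vee r]$. If $s\ge r$ the price is simply $s$. The auction satisfies (1) for every realization of the price. Its revenue is $R_\tau(v)=p(v_{(1)},v_{(2)})$, where $p(t,s)=\int_{[0,t]}y\,x(dy,s)$.

Define the weight
$$w(z)=(\tau+\beta z)^{-1/\beta}\quad(\beta>0),\qquad w(z)=e^{-z/\tau}\quad(\beta=0).$$
The auction is built so that the weight of its revenue factorizes.

**Lemma 1** *There is a positive function $B\le w$, constant on $[0,a]$, such that*
$$w(p(t,s))=\frac{B(s)}{h(t\vee a)}\quad(t\ge s),\qquad -\frac{B'(s)}{B(s)}=\Big(\frac1{\tau+\beta s}-\frac{J(s)}{N(s)}\Big)^+. \tag{8}$$
*If $\beta>0$, then $B=K^{-1/\beta}$.*

*Proof* Since $p(t,s)=p(t\vee a,s\vee a)$, it suffices to treat $a\le s\le t$ and to set $B(s)=B(a)$ for $s<a$. We have $p(s,s)=s\,x(s,s)$, and $\partial_tp=K(s)h(t)^{\beta-1}h'(t)$ for $t\ne r$.

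If $\beta>0$, then (7) gives $\tau+\beta p(s,s)=K(s)h(s)^\beta$. Integrating in $t$,
$$\tau+\beta p(t,s)=K(s)h(t)^\beta. \tag{9}$$
So we take $B=K^{-1/\beta}$. If $\beta=0$, then $K=\tau$ and
$$p(t,s)=s-\tau sJ(s)+\tau\ln\big(h(t)/h(s)\big),$$
so we take $B(s)=h(s)e^{sJ(s)-s/\tau}$.

In both cases differentiation gives $-B'/B=1/(\tau+\beta s)-J/N$ for $s>a$. This expression equals $(h^\beta-\tau J)/((\tau+\beta s)N)$, which has the sign of $s-a$. This proves (8). Finally, $B(s)=w(p(s\vee r,s))\le w(s)$, because the price is at least $s$. ∎

Let
$$q(v)=w(R_\tau(v))\prod_jf(v_j)=\frac{B(v_{(2)})}{h(v_{(1)}\vee a)}\prod_jf(v_j),\qquad Z_\tau=\int q .$$
If $Z_\tau<\infty$, let $Q_\tau$ be the distribution with density $q/Z_\tau$. For the rest of this section we assume $Z_\tau<\infty$, which is automatic for $\tau>0$.

Under this assumption $\int v_{(1)}q<\infty$. For $\tau>0$ this holds because $w$ is bounded. For $\tau=0$, the integral over $\{v_{(1)}>r\}$ is at most $n\,\mathbb E_P[v_1]\int B\,dF^{n-1}$. This is finite because $Z_0\ge nS(r)\int_0^rB\,dF^{n-1}$ and $B$ is non-increasing.

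We now determine when $M_\tau$ is a best response to $Q_\tau$. Put $\lambda=\psi^+$, and let $T(t)=\rho/t$ for $t\le r$ and $T(t)=S(t)$ for $t\ge r$. Checking the two sides of $r$ separately gives
$$T'=-\frac fh,\qquad T=(t-\lambda)\frac fh,\qquad \int_t^{\bar v}\lambda f=tT(t),\qquad \Big(\ln\frac f{T^2}\Big)'=\sigma. \tag{10}$$
Define $\Gamma=Bf/T^2$. By (8) and (10),
$$\frac{\Gamma'}{\Gamma}=\sigma-\Big(\frac1{\tau+\beta t}-\frac JN\Big)^+ .$$
Since $\sigma>0$, it follows that
$$\Gamma\text{ is non-decreasing on }(0,\bar v)\iff\tau\ge\tau^*. \tag{11}$$

Fix a bidder $i$ and $v_{-i}\in(0,\bar v)^{n-1}$. Let $t\ge s$ be the two largest entries of $v_{-i}$, with zero for a missing entry. Define
$$\Pi_i(y\,|\,v_{-i})=\int_y^{\bar v}\big(y-\lambda(u\vee t)\big)\,q(u,v_{-i})\,du .$$
This is the profit from offering the price $y$ when the good carries the shadow cost $\lambda(v_{(1)})$. By (2) and Fubini's theorem, every mechanism satisfies
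$$\int Rq=\int\lambda(v_{(1)})\Big(\sum_ix_i\Big)q+\sum_i\iint\Pi_i(y\,|\,v_{-i})\,\nu_i(dy\,|\,v_{-i})\,dv_{-i}. \tag{12}$$

The next lemma is the main step. It shows that the monotonicity of a function of one variable decides whether selling to a lower bidder can pay.

**Lemma 2**
1. *If $y\ge t$, then $\Pi_i(y\,|\,v_{-i})\le0$, with equality if $y\ge t\vee a$.*
2. *If $\tau\ge\tau^*$, then $\Pi_i(y\,|\,v_{-i})\le0$ for all $y$.*
3. *If $\tau<\tau^*$, there are $a<y<y'<\bar v$ such that $\Pi_i(y\,|\,v_{-i})>0$ whenever $s<y<t\le y'$.*

*Proof* Drop the positive factor $\prod_{j\ne i}f(v_j)$ and write $\Pi(y)$. Clearly $\Pi(0)\le0$, so let $y>0$. By Lemma 1,
$$q(u,v_{-i})=\frac{B(t)f(u)}{h(u\vee a)}\quad(u>t),\qquad q(u,v_{-i})=\frac{B(u\vee s)f(u)}{h(t\vee a)}\quad(u<t). \tag{13}$$
Note that $h=1$ wherever $\lambda>0$. For $y\ge t$, (10) therefore gives
$$\Pi(y)=yB(t)\Big(\int_y^{\bar v}\frac{f(u)}{h(u\vee a)}\,du-T(y)\Big).$$
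This is non-positive, and it is zero if $y\ge a$. Part 1 follows. If $t\le a$, the two expressions in (13) coincide and $\lambda(u\vee t)=\lambda(u)$. The same formula then holds for all $y$.

It remains to treat $t>a$ and $y<t$. With $z=\lambda(t)$,
$$\Pi(y)=\frac{y-z}{h(t)}\int_y^tB(u\vee s)f(u)\,du-(t-y)B(t)T(t).$$
This is non-positive if $y\le z$, so let $z<y<t$. We have
$$(y-z)\int_y^t\frac{du}{(u-z)^2}=\frac{t-y}{t-z},\qquad T(t)=\frac{(t-z)f(t)}{h(t)},$$
and hence
$$(t-y)B(t)T(t)=\frac{y-z}{h(t)}\int_y^t\frac{(t-z)^2B(t)f(t)}{(u-z)^2}\,du .$$
Put $A(u)=(u-z)T(u)$, so that $(u-z)^2B(u)f(u)=\Gamma(u)A(u)^2$. Since $B(u\vee s)\le B(u)$,
$$\Pi(y)\le\frac{y-z}{h(t)}\int_y^t\frac{\Gamma(u)A(u)^2-\Gamma(t)A(t)^2}{(u-z)^2}\,du, \tag{14}$$
with equality if $y\ge s$. By (10),
$$A'(u)=\big(\lambda(t)-\lambda(u)\big)\frac{f(u)}{h(u)}\ge0\qquad(u\le t).$$
So $0<A(u)\le A(t)$ on $[y,t]$. If $\tau\ge\tau^*$, the integrand in (14) is non-positive by (11). This proves part 2.

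If $\tau<\tau^*$, choose $t_0$ with $\Gamma'(t_0)<0$. Then $t_0>a$, since $\Gamma'>0$ on $(0,a]$. Also $t_0>\lambda(t_0)$. The expression
$$\frac{\partial}{\partial u}\ln\big(\Gamma A^2\big)=\frac{\Gamma'(u)}{\Gamma(u)}+\frac{2(\lambda(t)-\lambda(u))f(u)}{(u-\lambda(t))\,h(u)\,T(u)}$$
is therefore continuous in $(u,t)$ near $(t_0,t_0)$, and negative at that point. Choose $a<y<t_0<y'<\bar v$ so that $\lambda(y')<y$ and the expression is negative on $[y,y']^2$. For $s<y<t\le y'$, (14) is then an equality with a positive integrand. ∎

**Proposition 1** *The auction $M_\tau$ maximizes $\mathbb E_{Q_\tau}R$ among highest-bidder mechanisms. For $n\ge2$, it does so among all mechanisms if and only if $\tau\ge\tau^*$.*

*Proof* The auction $M_\tau$ sells with certainty when $v_{(1)}\ge r$, and offers only prices $y\ge t\vee a$. By (12) and Lemma 2,
$$\int R_\tau q=\int\lambda(v_{(1)})\,q .$$
For any mechanism, the first term on the right of (12) is at most this number. The second term is non-positive for a highest-bidder mechanism, since its prices satisfy $y\ge t$. If $\tau\ge\tau^*$, it is non-positive for every mechanism.

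Now let $n\ge2$ and $\tau<\tau^*$, and take $y,y'$ from Lemma 2. When all bids other than $v_1,v_2$ are below $y$, change two offers of $M_\tau$:

- if $v_2\in(y,y']$, offer bidder 1 the price $y$;
- if $v_1\in(y,y']$, offer bidder 2 the price $y'$.

A changed offer is accepted when the valuation strictly exceeds it. Each offer depends only on the other bids, so (1) holds.

The allocation can change only if both $v_1,v_2$ exceed $y$ and at least one of them is at most $y'$. If both are at most $y'$, bidder 1 alone buys. Otherwise the one above $y'$ alone buys. So the new mechanism is feasible, and it still sells with certainty when $v_{(1)}\ge r$.

In (12), the price $y'$ contributes zero by part 1 of Lemma 2. By part 3, the price $y$ contributes a positive amount on a set of positive measure. Expected revenue under $Q_\tau$ therefore increases strictly. ∎

## 3 The optimal mechanism under power divergence ambiguity

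Call a pair $(\tau,Q^*)$ *calibrated to* $\varepsilon$ if $D(Q^*)=\varepsilon$ and one of the following holds:

- $\tau>0$ and $Q^*=Q_\tau$;
- $\tau=0$ is allowed, $Z_0<\infty$, and $Q^*=(1-m)Q_0+m\delta_0$ for some $m\in[0,1)$.

The critical radius is
$$\varepsilon^*=\begin{cases}\bar\varepsilon,&\tau^*=0,\\ D(Q_{\tau^*}),&0<\tau^*<\infty,\\ 0,&\tau^*=\infty.\end{cases} \tag{15}$$

**Lemma 3** *Every $\varepsilon\in(0,\bar\varepsilon)$ has a calibrated pair. It can be chosen with $\tau\ge\tau^*$ if $\varepsilon\le\varepsilon^*$, and with $\tau<\tau^*$ if $\varepsilon>\varepsilon^*$. If $0<\tau^*<\infty$, then $0<\varepsilon^*<\bar\varepsilon$.*

*Proof* For $\tau>0$ let $d(\tau)=D(Q_\tau)$, and write
$$L_\tau=\frac{dQ_\tau}{dP}=\frac{\hat w(R_\tau)}{\mathbb E_P\hat w(R_\tau)},\qquad \hat w=\frac{w}{w(0)} .$$
We have $\hat w(v_{(1)})\le\hat w(R_\tau)\le1$, and $\hat w$ increases to $1$ as $\tau\to\infty$. Hence $L_\tau$ is pointwise continuous in $\tau$, tends to $1$ as $\tau\to\infty$, and is uniformly bounded for $\tau\ge\tau_0>0$. Also $\varphi'(L_\tau)$ is affine in $R_\tau$, with coefficients bounded for $\tau\ge\tau_0$. By convexity,
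$$0\le\varphi(L_\tau)\le(L_\tau-1)\varphi'(L_\tau)\le C_{\tau_0}(1+v_{(1)}).$$
Dominated convergence shows that $d$ is finite and continuous, and that $d(\tau)\to0$ as $\tau\to\infty$. We have $d>0$ since $Q_\tau\ne P$. We also have $d<\bar\varepsilon$, since $d=\bar\varepsilon\,(1-\mathbb E_PL_\tau^{1-\beta})$ whenever $\bar\varepsilon$ is finite. This gives the last assertion.

Let $d_0=\liminf_{\tau\to0}d(\tau)$. Put $E_\delta=\{v_{(2)}\le\delta\}$ for $n\ge2$, and $E_\delta=[0,\delta]$ for $n=1$. Say that $Q_\tau$ *concentrates* if $Q_\tau(E_\delta)\to1$ as $\tau\to0$, for every small $\delta>0$. In that case Jensen's inequality, applied on $E_\delta$ and on its complement, gives
$$d_0\ge P(E_\delta)\,\varphi\big(1/P(E_\delta)\big)+\big(1-P(E_\delta)\big)\varphi(0).$$
Letting $\delta\to0$ yields $d_0\ge\bar\varepsilon$.

For $n\ge2$, Lemma 1 gives
$$Q_\tau(E_\delta^c)\le\frac{w(\delta)}{h(\delta)Z_\tau}. \tag{16}$$

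*Case 1: $n=1$.* The density of $Q_\tau$ is proportional to $f(t)/h(t\vee a)$. This function has total mass at least $T(a)=\rho/a\to\infty$, and mass at most $T(\delta)$ above $\delta$. So $Q_\tau$ concentrates.

*Case 2: $n\ge2$ and $\beta=0$.* Here $Z_\tau\ge w(\delta/2)F(\delta/2)^n$, so $Q_\tau$ concentrates by (16).

*Case 3: $n\ge2$ and $\beta>0$.* We show the dependence on $\tau$ by subscripts. Since $K_0$ is non-decreasing by Lemma 1,
$$K_\tau(s)\ge K_0(s\vee a)\ge K_0(s).$$
So $w_\tau(R_\tau)\le w_0(R_0)$, with convergence almost everywhere as $\tau\to0$. Hence $Z_\tau\to Z_0$. If $Z_0=\infty$, then $Q_\tau$ concentrates by (16). If $Z_0<\infty$, Fatou's lemma gives $d_0\ge D(Q_0)$.

If $\varepsilon<d_0$, the intermediate value theorem gives $\tau>0$ with $d(\tau)=\varepsilon$. If $\varepsilon\ge d_0$, we must be in Case 3 with $Z_0<\infty$ and $D(Q_0)\le\varepsilon$. The identity $\varphi(c\ell)=c^{1-\beta}\varphi(\ell)+\varphi(c)+c\varphi'(c)(\ell-1)$ gives
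$$D\big((1-m)Q_0+m\delta_0\big)=(1-m)^{1-\beta}D(Q_0)+\varphi(1-m)+m/\beta .$$
This is continuous on $[0,1)$ and tends to $\bar\varepsilon$ as $m\to1$. Some $m$ therefore gives the value $\varepsilon$.

The claim about $\tau^*$ is immediate if $\tau^*\in\{0,\infty\}$. Otherwise, apply the intermediate value theorem on $[\tau^*,\infty)$ if $\varepsilon\le\varepsilon^*$, and on $(0,\tau^*)$ if $\varepsilon^*<\varepsilon<d_0$. In the remaining case use $\tau=0$. ∎

For a calibrated pair, the absolutely continuous part of $Q^*$ has density $\omega(R_\tau)$ with respect to $P$, where $\omega=Cw$ for a constant $C>0$.

**Lemma 4** *Let $(\tau,Q^*)$ be calibrated to $\varepsilon$. There is a concave function $U$ with $U'=\omega$ such that $G(M)\ge\mathbb E_PU(R)$ for every mechanism $M$, and*
$$G(M_\tau)=\mathbb E_PU(R_\tau)=\mathbb E_{Q^*}R_\tau .$$

*Proof* For $\beta>0$ put $\mu=C^\beta$ and $\kappa=(\mu-\tau)/\beta$. For $\beta=0$ put $\mu=\tau$ and $\kappa=\tau\ln C$. Then
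$$\mu\,\varphi'(\omega(z))=\kappa-z. \tag{17}$$
Define
$$U(z)=\kappa-\mu\varepsilon+\inf_{\ell\ge0}\{\ell(z-\kappa)+\mu\varphi(\ell)\}.$$
This function is concave. By (17) the infimum is attained at $\ell=\omega(z)$, unless $\tau=z=0$, and so $U'=\omega$.

If $D(Q)\le\varepsilon$, then
$$\begin{aligned}\mathbb E_QR&\ge\mathbb E_QR+\mu\,(D(Q)-\varepsilon)\\&=\kappa-\mu\varepsilon+\mathbb E_P\big[L(R-\kappa)+\mu\varphi(L)\big]+\int(R+\tau/\beta)\,dQ^s\ \ge\ \mathbb E_PU(R).\end{aligned}$$
The singular term is absent when $\beta=0$. Both inequalities are equalities for $R=R_\tau$ and $Q=Q^*$. Indeed $D(Q^*)=\varepsilon$ and $L=\omega(R_\tau)$. Moreover $Q^*$ has a singular part only if $\tau=0$, and that part sits at the origin, where revenue is zero. ∎

We can now state the main result.

**Theorem 1** *Let $F$ be regular, $\beta\ge0$ and $0<\varepsilon<\bar\varepsilon$. Let $(\tau,Q^*)$ be calibrated to $\varepsilon$.*
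1. *The prior $Q^*$ is a worst case for $M_\tau$, and $M_\tau$ has the largest guarantee among highest-bidder mechanisms. In particular, it solves (4) when $n=1$.*
2. *If $\varepsilon\le\varepsilon^*$, then $M_\tau$ solves (4) and $(M_\tau,Q^*)$ is a saddle point.*
3. *If $n\ge2$ and $\varepsilon>\varepsilon^*$, some mechanism guarantees strictly more than every highest-bidder mechanism.*

*Proof* Set $m=0$ if $\tau>0$. Every mechanism satisfies
$$G(M)\le\mathbb E_{Q^*}R=(1-m)\,\mathbb E_{Q_\tau}R,$$
and equality holds for $M_\tau$ by Lemma 4. Proposition 1 now gives part 1. It also gives optimality among all mechanisms, and the saddle point, if $n=1$ or $\tau\ge\tau^*$.

Let $n\ge2$ and $\tau<\tau^*$. By Proposition 1, some mechanism $M'$ has revenue $R'$ with $\mathbb E_P[\omega(R_\tau)(R'-R_\tau)]>0$. The mixture $(1-\delta)M_\tau+\delta M'$ is a mechanism; call its revenue $R^\delta$. By concavity,
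$$\mathbb E_PU(R^\delta)-\mathbb E_PU(R_\tau)\ge\delta\,\mathbb E_P\big[\omega(R^\delta)(R'-R_\tau)\big].$$
Let $\delta\le1/2$. Then $\omega(R^\delta)\le\omega(0)$ if $\tau>0$, and $\omega(R^\delta)\le2^{1/\beta}\omega(R_0)$ if $\tau=0$. Also $|R'-R_\tau|\le v_{(1)}$. By dominated convergence, the right side is positive for small $\delta>0$. By Lemma 4, the mixture guarantees strictly more than $M_\tau$.

For $n\ge2$ we have thus shown that some highest-bidder mechanism solves (4) if and only if $\tau\ge\tau^*$. The first statement does not depend on which calibrated pair is used. By Lemma 3, both statements are therefore equivalent to $\varepsilon\le\varepsilon^*$. ∎

The optimal revenue function is unique, which lets us compare $M_\tau$ with the customary format.

**Proposition 2** *In the setting of Theorem 1, let $M'$ be a mechanism with $G(M')=G(M_\tau)$. Suppose that $M'$ is a highest-bidder mechanism or that $\varepsilon\le\varepsilon^*$. Then $R'=R_\tau$ almost everywhere. Consequently, for $\beta>0$ and $n\ge2$, no second-price auction with a common reserve drawn independently of the bids solves (4).*

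*Proof* We have $G(M')\le\mathbb E_{Q^*}R'\le G(M_\tau)$, so $Q^*$ is a worst case for $M'$.

Let $\Delta$ be a bounded Borel function with compact support in $(0,\bar v)^n$ and $\mathbb E_P\Delta=0$. If $\mathbb E_P[R_\tau\Delta]>0$, then (17) shows that $Q^*+\delta\,\Delta\cdot P$ lies in the ball for small $\delta>0$. Hence $\mathbb E_P[R'\Delta]\ge0$.

Such a function, say $\Delta_0$, exists because $R_\tau$ is not constant. If $\mathbb E_P\Delta=\mathbb E_P[R_\tau\Delta]=0$, apply the inequality to $\pm\Delta+c\Delta_0$ and let $c\downarrow0$. This gives $\mathbb E_P[R'\Delta]=0$. Therefore $R'=c_0+c_1R_\tau$ almost everywhere. Both revenues lie in $[0,v_{(1)}]$, so $c_0=0$. They have the same positive mean under $Q^*$, so $c_1=1$.

A second-price auction with reserve distribution $H$ earns $tH(t)-\int_s^tH$ when the two top bids are $t>s$. This is a function of $t$ plus a function of $s$. On $a<s<t<r$, the right side of (9) is a product of two strictly increasing functions, and so is not of this form. ∎

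## 4 The optimal mechanism under Hellinger and reverse entropy ambiguity

We bound the threshold using a lower bound on $\psi'$. This is the strong regularity condition of Cole and Roughgarden [11].

**Lemma 5** *Always $\tau^*\ge r\,(1/\psi'(r)-\beta)$. If $\psi'\ge\alpha$ on $(0,\bar v)$, where $1/(1+\beta)\le\alpha\le2$, then $\tau^*\le r\,(1/\alpha-\beta)^+$.*

*Proof* The first bound is (5) at $t=r$. For the second, it suffices to bound $1/\sigma(t)-\beta t$, since $J/N\ge0$.

For $t\le r$ we have $\eta\ge t$, and so
$$\sigma=\frac2t+\frac{\psi'-2}{\eta}\ge\frac2t-\frac{2-\alpha}{t}=\frac\alpha t .$$
Hence $1/\sigma-\beta t\le t\,(1/\alpha-\beta)$.

For $t\ge r$ we have $1/\sigma-\beta t\le\eta/\alpha-\beta t$. The right side has derivative at most $(1-\alpha)/\alpha-\beta\le0$, and equals $r(1/\alpha-\beta)$ at $t=r$. ∎

**Theorem 2** *Let $F$ be regular, $\beta\ge1/2$ and $\psi'\ge1/\beta$. For every $n$ and every $0<\varepsilon<\bar\varepsilon$, the calibrated auction $M_\tau$ is optimal among all mechanisms. This applies in particular to*
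1. *the Hellinger distance, if $f$ is non-decreasing;*
2. *reverse relative entropy, and every $\beta\ge1$, if the hazard rate $f/S$ is non-decreasing.*

*Proof* Lemma 5 with $\alpha=1/\beta$ gives $\tau^*=0$. So $\varepsilon^*=\bar\varepsilon$, and Theorem 1 applies. The two special cases follow from $\psi'=2+\eta f'/f$ and $\psi'=1-\eta'$. ∎

The indices $1/2$ and $1$ cannot be lowered for these classes of priors. The two bounds of Lemma 5 give $\tau^*=\frac12(\frac12-\beta)^+$ for the uniform distribution on $[0,1]$, and $\tau^*=r(1-\beta)^+$ for exponential distributions. With a non-decreasing hazard rate, $\tau^*\le r$ for every $\beta\ge0$. So $\varepsilon^*>0$, and Theorem 1 covers an interval of radii even when Theorem 2 does not apply.

As an example, take the Hellinger distance and the uniform distribution on $[0,1]$. Then $r=1/2$ and $J(t)=4\ln\frac1{2t}$ for $t\le1/2$. If the second bid $s$ is at least $1/2$, the winner pays $s$. Otherwise, with $\tilde s=s\vee a$, formula (9) becomes
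$$p(t,s)=\frac{(\tilde s+2\tau)\,(t\wedge\frac12)}{\tilde s\,\big(1+\ln\frac1{2\tilde s}\big)}-2\tau\quad(t\ge\tilde s),\qquad 2\tau=\frac{a}{\ln\frac1{2a}} .$$
The expected payment rises linearly with the top bid up to the monopoly price, and is constant afterwards.

In this example $Z_0<\infty$ exactly when $n\ge3$. The optimal auction then stops changing once the radius reaches $D(Q_0)$. For $n=3$, direct integration gives
$$\mathbb E_PR_0^{-1}=\tfrac{21}8,\qquad \mathbb E_PR_0^{-2}=6(2+\ln2),\qquad D(Q_0)\approx1.388 .$$
For every $\varepsilon\in[D(Q_0),4)$, the same auction $M_0$ is optimal and guarantees $\frac8{21}(1-\varepsilon/4)^2$.

## 5 Relative entropy ambiguity

For $\beta=0$ we have $K=\tau$. So $M_\tau$ is the second-price auction whose reserve has distribution function
$$H(t)=1-\tau\int_t^r\Big(\frac2{u^2}+\frac{f'(u)}{uf(u)}\Big)du,\qquad a\le t\le r. \tag{18}$$
Here $\tau^*\ge r/\psi'(r)>0$, so the threshold in Theorem 1 is always finite. For the uniform distribution on $[0,1]$, we get $H(t)=1+4\tau-2\tau/t$ and $\tau^*=1/4$.

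The parameter $\tau$ is the penalty weight in the multiplier criterion of Hansen and Sargent [13],
$$W(M)=\inf_Q\big\{\mathbb E_QR+\tau\,\mathrm{KL}(Q\Vert P)\big\}.$$
Under this criterion the argument extends to $k$ identical units and unit-demand bidders. Feasibility now means $0\le x_i\le1$ and $\sum_ix_i\le k$.

**Theorem 3** *Let $F$ be regular, $\beta=0$, $1\le k<n$, and*
$$\tau\ \ge\ \sup_{0<t<\bar v}\frac{k}{\sigma(t)+kJ(t)} .$$
*Then the $(k+1)$st-price auction with reserve distribution (18) maximizes $W$ among all feasible mechanisms satisfying (1). The reserve distribution depends on neither $n$ nor $k$.*

*Proof* The auction earns $R^\circ=\sum_{j\le k}p(v_{(j)},v_{(k+1)})$. By Gibbs' variational principle, the infimum defining its value is attained at the prior $Q^\circ$ with density proportional to $q=e^{-R^\circ/\tau}\prod_jf(v_j)$. It therefore suffices to show that the auction maximizes $\int Rq$. By Lemma 1,
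$$q(v)=\frac{B(v_{(k+1)})^k}{\prod_{j\le k}h(v_{(j)}\vee a)}\prod_jf(v_j).$$

Fix $i$ and $v_{-i}$. Let $t$ and $s$ be the $k$th and $(k+1)$st largest entries of $v_{-i}$, with zero for a missing entry. Up to a factor independent of $v_i$, the density has the form (13) with $B^k$ in place of $B$.

Parts 1 and 2 of Lemma 2 use only that $B$ is positive, non-increasing and constant on $[0,a]$, and that $Bf/T^2$ is non-decreasing. These properties hold for $B^k$, because the hypothesis gives
$$\big(\ln(B^kf/T^2)\big)'=\sigma-k\,(1/\tau-J)^+\ge0 .$$
Put $\Lambda_i=\lambda(v_i\vee t)$. As in (12), every mechanism satisfies $\int Rq\le\int\sum_i\Lambda_ix_i\,q$, with equality for our auction.

We have $\Lambda_i=\lambda(v_i)$ for the top $k$ bidders and $\Lambda_i=\lambda(v_{(k)})$ for the others. Hence $\sum_i\Lambda_ix_i\le\sum_{j\le k}\lambda(v_{(j)})$. Our auction attains this bound, since it serves with certainty each of the top $k$ bidders whose valuation is at least $r$. ∎

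## 6 Concluding remarks

With continuous valuations, any positive amount of divergence ambiguity makes the best highest-bidder mechanism randomize its price. What survives of Myerson's auction is the rule of selling only to a highest bidder. For a regular i.i.d. reference prior and $n\ge2$, formulas (5) and (15) say exactly how much ambiguity this rule withstands. Under the hypotheses of Theorem 2 it withstands any amount.

When $\varepsilon>\varepsilon^*$ we have shown how to improve on every highest-bidder mechanism, but we have not found the optimum. Asymmetric or irregular reference priors, and the finite type spaces of [18], are also not covered.

## Appendix: Dominant strategies

The following observation is a version of arguments in [15, 16].

**Proposition 3** *Let $\beta>0$ and $\varepsilon>0$. A direct mechanism that is Bayesian incentive compatible and interim individually rational under every $Q$ with $D(Q)\le\varepsilon$ satisfies (1).*

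*Proof* Fix $v\in V^n$ and let $Q=(1-m)P+m\delta_v$. Then $D(Q)=\varphi(1-m)+m/\beta\le\varepsilon$ for small $m>0$. Under $Q$, bidder $i$ has valuation $v_i$ with positive probability. Since $F$ has no atoms, he then assigns probability one to $v_{-i}$. His interim constraints are exactly (1) at $v$. ∎
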